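# On extended formulations of $\mathbf K^\Delta$

Claude

*Autonomous unpublished manuscript*

For an unbounded polyhedron $\mathbf K$ defined by $m$ linear inequalities in $n$ variables, let $\mathbf K^\Delta$ denote the convex hull of its extreme points. We show that, for all large $n$ and all $m\ge 4n$, a linear description of $\mathbf K^\Delta$ may need $(m/n)^{\Omega(n)}$ inequalities, however many auxiliary variables are allowed. Up to the constant in the exponent, this matches the formulation that lists all the extreme points. For fixed $n\ge 36$ the lower bound is $\Omega(m^{\lfloor n/6\rfloor-9/2})$, against an upper bound of $O(m^{\lfloor n/2\rfloor})$. The examples are nondegenerate. They are arbitrarily small perturbations of a system that has the same feasible bases, and for which one additional inequality describes $\mathbf K^\Delta$.

*Keywords.* Unbounded polyhedron, convex hull of extreme points, extension complexity, fixed dimension, nondegeneracy, deformed products.

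## 1. Introduction

Consider a system

$$Dy\ge d \tag{1}$$

of $m$ inequalities in $y\in\mathbf R^n$, with rational data. Suppose that its solution set $\mathbf K$ is $n$-dimensional, is unbounded, and has an extreme point. We call (1) *nondegenerate* if no feasible point makes more than $n$ constraints tight. The sets of constraints tight at the extreme points are then the *feasible bases*, and they determine the facial structure of $\mathbf K$.

Chung, Murty and Chang [4] showed that the facial structure of $\mathbf K$ does not determine that of $\mathbf K^\Delta$. They also asked for a reasonable way of producing linear constraints for $\mathbf K^\Delta$ from (1). We study how small such a description can be when auxiliary variables are permitted.

An *extended formulation* of a polytope $\mathbf Q$ is a system of linear equations and inequalities whose solution set has $\mathbf Q$ as an affine image. The *extension complexity* $\operatorname{xc}(\mathbf Q)$ is the least number of inequalities in such a system. The following is known.

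(1) Writing a point as a convex combination of extreme points gives $\operatorname{xc}(\mathbf K^\Delta)\le\binom mn$. For fixed $n$, the upper bound theorem [10] improves this to $O(m^{\lfloor n/2\rfloor})$.

(2) Auxiliary variables can help greatly. A projective map turns $\mathbf K$ into a polytope with one face removed. When that face is a vertex, $\mathbf K^\Delta$ may have superpolynomially many facets, and yet $\operatorname{xc}(\mathbf K^\Delta)\le m^2$. See Angulo, Ahmed, Dey and Kaibel [2, Propositions 5 and 6], who use the examples of [3]. Counting facets therefore does not answer our question.

(3) The known lower bounds are of two kinds.

(a) *Growing dimension.* Superpolynomial bounds follow from [5]. Every knapsack polytope arises by removing the vertices of one facet from a truncated cube [2, Proposition 10]. Hence the knapsack bound of Göös, Jain and Watson [7] gives examples with $m=O(n)$ and $\operatorname{xc}(\mathbf K^\Delta)\ge 2^{\Omega(m/\log m)}$. A 0–1 polytope in $\mathbf R^n$ has extension complexity at most $2^n$, so such examples say nothing about growth in $m$ when $n$ is fixed.

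(b) *Fixed dimension.* Generic $m$-gons have extension complexity $\Omega(\sqrt m)$ [6]; see [9, 11] for higher dimensions. These proofs count parameters. Since (1) has only $m(n+1)$ parameters, they give bounds of order $\sqrt m$ for $\mathbf K^\Delta$. We know of no earlier bound that is superlinear in $m$ in any fixed dimension.

These results leave room for formulations of size $f(n)m^{O(1)}$. We rule this out, and show that the worst case is $(m/n)^{\Theta(n)}$ for large $n$ and $m\ge4n$. In particular, the bound in (a) improves to $2^{\Omega(m)}$, which is optimal up to the constant in the exponent.

The same examples strengthen the observation in [4] about facial structure. An arbitrarily small change of $(D,d)$, preserving all feasible bases, can raise $\operatorname{xc}(\mathbf K^\Delta)$ from at most $m+1$ to $(m/n)^{\Omega(n)}$.

Section 2 proves a lower bound for polytopes whose slacks imitate squared distances between grid points and planes. Section 3 produces these slacks on $\mathbf K^\Delta$.

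## 2. Results on squared distances from planes

We first recall one direction of Yannakakis's factorization theorem [14].

**Lemma 1.** *Let $\mathbf Q$ be a polytope of positive dimension, and let $R=\operatorname{xc}(\mathbf Q)$. There are nonnegative functions $f_1,\dots,f_R$ on $\mathbf Q$ such that every affine function which is nonnegative on $\mathbf Q$ agrees there with a nonnegative combination of them.*

**Proof.** Choose a preimage of each $y\in\mathbf Q$ in a smallest extended formulation, and let $f_k(y)$ be the slack of the $k$th inequality at that preimage. Linear programming duality gives the claim for affine functions whose minimum on $\mathbf Q$ is zero. If $g$ is affine and nonconstant on $\mathbf Q$, then $(g-\min g)+(\max g-g)$ is a positive constant. So nonnegative constants are also such combinations, and the claim follows. □

Fix an integer $N\ge2$. For $p\in\{0,\dots,N-1\}^3$ and $\lambda=(\alpha_1,\alpha_2,\beta)$, put

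$$s_\lambda(p)=p_3-\alpha_1p_1-\alpha_2p_2-\beta .$$

This is the signed vertical distance from $p$ to a plane. We let $\lambda$ range over the compact set

$$\Lambda=\{\lambda:\ 0\le\alpha_1,\alpha_2\le1,\ \ -(\alpha_1+\alpha_2)(N-1)-\tfrac12\le\beta\le N-\tfrac12\},$$

which has volume $2N-1$. For any $p,\alpha_1,\alpha_2$, the range of $\beta$ includes every value with $|s_\lambda(p)|\le\frac12$.

Define

$$w(s)=4s^2-\tfrac13,\qquad \omega(s)=\tfrac13(4s^3-s)\qquad\text{for } |s|\le\tfrac12,$$

and let both functions vanish elsewhere. Then $\omega$ is continuous and $\omega'=w$ almost everywhere. Direct integration gives

$$\int 4s^2w(s)\,ds=\int w^2=\frac4{45},\qquad \int\omega^2=\frac2{945}. \tag{2}$$

By the Cauchy–Schwarz inequality, $\int|w|<0.3$.

The next lemma says that the functions $\lambda\mapsto w(s_\lambda(p))$ are nearly orthogonal. Near orthogonality of mean-zero functions on strips goes back to Roth [12]. Hatami, Hosseini and Lovett [8] used a related Fourier estimate for the communication problem of points and halfplanes.

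**Lemma 2.** *For all real numbers $c_p$, $p\in\{0,\dots,N-1\}^3$,*

$$\int_\Lambda\Big(\sum_p c_p\,w(s_\lambda(p))\Big)^2d\lambda\le0.35\sum_pc_p^2 .$$

**Proof.** Write $\alpha=(\alpha_1,\alpha_2)$, $p'=(p_1,p_2)$, and $C_{p'}(\xi)=\sum_{p_3}c_pe^{-2\pi i\xi p_3}$. Extend the integration to all real $\beta$, and apply Plancherel's theorem in $\beta$. The left side is then at most

$$\int_{\mathbf R}|\hat w(\xi)|^2\int_{[0,1]^2}\Big|\sum_{p'}C_{p'}(\xi)e^{2\pi i\xi\,\alpha\cdot p'}\Big|^2d\alpha\,d\xi .$$

For $\xi\ne0$, the vector $\xi\alpha$ ranges over a square of side $|\xi|$, which is covered by $\lceil|\xi|\rceil^2$ unit squares. By Parseval's identity on each of these, the inner integral is at most

$$\frac{\lceil|\xi|\rceil^2}{\xi^2}\sum_{p'}|C_{p'}(\xi)|^2\le\Big(2+\frac2{\xi^2}\Big)\sum_{p'}|C_{p'}(\xi)|^2 .$$

Since $\hat w(\xi)=2\pi i\xi\,\hat\omega(\xi)$, the whole expression is at most

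$$\sum_{p'}\int_{\mathbf R}\big(2|\hat w|^2+8\pi^2|\hat\omega|^2\big)|C_{p'}|^2\,d\xi .$$

The integer translates of $w$ have essentially disjoint supports, and so do those of $\omega$. By Plancherel's theorem and (2), the last expression equals

$$\Big(\frac8{45}+\frac{16\pi^2}{945}\Big)\sum_pc_p^2,$$

and the constant is less than $0.35$. □

We combine this with a variant of Fiorini's hyperplane separation bound (see [13]). That bound divides by the largest slack, which here has order $N^2$ and would make the estimate useless. The proof below needs a bound on the slacks only where $w$ is nonzero.

**Theorem 1.** *Let $\emptyset\ne S\subset\{0,\dots,N-1\}^3$, and let $\mathbf Q$ be a polytope of positive dimension. Suppose there are points $y_p\in\mathbf Q$, and affine functions $\sigma_\lambda$ nonnegative on $\mathbf Q$, such that*

$$|\sigma_\lambda(y_p)-4s_\lambda(p)^2|\le\tfrac1{100}\qquad\text{for all }p\in S,\ \lambda\in\Lambda. \tag{3}$$

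*Then $\operatorname{xc}(\mathbf Q)\ge\frac1{10}\sqrt{|S|/N}$.*

**Proof.** Let $R=\operatorname{xc}(\mathbf Q)$. By Lemma 1 we can write

$$\sigma_\lambda(y_p)=1.01\sum_{k=1}^Rf_k(p)g_k(\lambda),\qquad f_k,g_k\ge0 .$$

If $w(s_\lambda(p))\ne0$, then $\sigma_\lambda(y_p)\le1.01$ by (3). In that case every product $f_k(p)g_k(\lambda)$ is at most 1.

For $0<t<\infty$, let $\chi_t\in L^2(0,\infty)$ equal $1/t$ on $(0,t^2)$ and zero elsewhere. These are unit vectors, and $\langle\chi_t,\chi_{t'}\rangle=t/t'$ for $t\le t'$. Put $\chi_0=\chi_\infty=0$ and $1/0=\infty$. Then

$$fg=\langle\chi_f,\chi_{1/g}\rangle\qquad\text{whenever } f,g\ge0\text{ and } fg\le1 .$$

Define $Z_k(\lambda)=\sum_{p\in S}w(s_\lambda(p))\,\chi_{f_k(p)}$. For each $\lambda$ we obtain

$$\sum_{p\in S}w(s_\lambda(p))\,\sigma_\lambda(y_p)=1.01\sum_k\langle Z_k(\lambda),\chi_{1/g_k(\lambda)}\rangle\le1.01\sum_k\|Z_k(\lambda)\| .$$

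Together with (3), this gives

$$\sum_{p\in S}\Big(4s_\lambda(p)^2\,w(s_\lambda(p))-\tfrac1{100}|w(s_\lambda(p))|\Big)\le1.01\sum_k\|Z_k(\lambda)\| . \tag{4}$$

Integrate (4) over $\Lambda$. By (2), the left side contributes at least $(\frac4{45}-0.003)|S|\ge0.085\,|S|$.

For the right side, apply Lemma 2 with $c_p=\chi_{f_k(p)}(\theta)$ on $S$ and $c_p=0$ elsewhere, and integrate over $\theta>0$. This yields $\int_\Lambda\|Z_k\|^2\le0.35|S|$. Since $\Lambda$ has volume less than $2N$, the Cauchy–Schwarz inequality gives $\int_\Lambda\|Z_k\|\le\sqrt{0.7N|S|}$. Therefore

$$0.085\,|S|\le1.01\,R\sqrt{0.7N|S|}\le0.85\,R\sqrt{N|S|},$$

which proves the theorem. □

**Corollary 1.** *The convex hull in $\mathbf R^9$ of the $N^3$ points*

$$(p_1,p_2,p_3,\ p_1^2,p_2^2,p_3^2,\ p_1p_2,p_1p_3,p_2p_3),\qquad p\in\{0,\dots,N-1\}^3,$$

*has extension complexity at least $N/10$.*

**Proof.** Each $4s_\lambda(p)^2$ is an affine function of these nine coordinates, and is nonnegative at all the points. Apply Theorem 1 with $S$ the whole grid. □

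Unlike the bounds obtained by counting parameters, this one holds for an explicit polytope.

## 3. On the extension complexity of $\mathbf K^\Delta$

Fix integers $n\ge6$ and $r\ge2$, and put $a=\lfloor n/6\rfloor$ and $N=r^a$. We encode three numbers, each with $a$ digits in base $r$, by a vertex of a product of $3a$ polygons. We then perturb the product so that the six quadratic monomials in these numbers become, approximately, affine functions of the vertex.

As in the deformed products of Amenta and Ziegler [1], the edges of each polygon are translated by amounts that depend affinely on the variables.

### The construction

For $\tau=0,\dots,2r$, let

$$\varphi(\tau)=(2a+1)\,\tau(2r-\tau)+(\tau\bmod2).$$

This sequence is strictly concave and vanishes at both ends. So the points $(\tau,\pm\varphi(\tau))$ are the corners of a $4r$-gon $\Pi$ in the $(t,u)$-plane. Along every edge of $\Pi$, the coordinate $t$ changes by exactly 1. We call the corners

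$$q_j=(2j+1,\ \varphi(2j+1)),\qquad j=0,\dots,r-1,$$

*marked*. No edge contains two marked corners.

To a number $\sum_{l=0}^{a-1}j_lr^l\in\{0,\dots,N-1\}$, with digits $j_l$, assign the vector $\sum_lq_{j_l}$. Its first coordinate takes at most $ar$ values, and its second at most $ar^2$ values. Let $(t^*,u^*)$ be a most frequent vector, and let $S_0$ be the set of numbers assigned to it. Then

$$|S_0|\ge\frac N{a^2r^3}. \tag{5}$$

Let $\nu_e$ be a rational inner normal of the edge $e$ of $\Pi$. Call a map $F$ from the corners of $\Pi$ to $\mathbf R^2$ *admissible* if $\nu_e\cdot F(q)=\nu_e\cdot F(q')$ for every edge $e=[q,q']$. Admissible maps are exactly the displacements of the corners caused by translating the edge lines.

**Lemma 3.** *There are rational admissible maps $F,F',G,G'$ such that*

(i) *at every corner $(t,u)$, the first coordinate of $F$ is $t-t^*/a$, and that of $F'$ is $u-u^*/a$;*

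(ii) *$G(q_j)=(j,0)$ and $G'(q_j)=(0,j)$ for all $j$.*

**Proof.** The identity and the constant maps are admissible, which gives $F$.

The numbers $\nu_e\cdot G$ can be prescribed freely, one for each edge. Distinct marked corners use disjoint pairs of edges, so any values at the marked corners extend to an admissible map. This gives $G$ and $G'$.

For $F'$, raise the line of each edge $e$ vertically by an amount $\gamma_e$. If adjacent edges $e,e'$ have slopes $\mu,\mu'$, their intersection moves horizontally by $(\gamma_{e'}-\gamma_e)/(\mu-\mu')$. Choose the $\gamma_e$ successively along the upper chain so that this movement is $\varphi(\tau)$ at $(\tau,\varphi(\tau))$, for $0<\tau<2r$. Give each lower edge the same $\gamma_e$ as its mirror image.

The horizontal movement is then $-\varphi(\tau)$ at $(\tau,-\varphi(\tau))$, and zero at the two end corners. Thus it equals $u$ at every corner. Subtracting the constant $(u^*/a,0)$ gives $F'$. □

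Let

$$\mathbf P=\Pi^{3a}\times[0,1]^{n-6a}.$$

This is a simple $n$-polytope with $12ar+2(n-6a)\le2nr$ facets. Denote the polygon blocks of $x\in\mathbf R^n$ by $x_{il}=(t_{il},u_{il})$, for $i=1,2,3$ and $l=0,\dots,a-1$. Define the affine functions

$$T_i=\sum_lt_{il}-t^*,\qquad U_i=\sum_lu_{il}-u^*,\qquad X_i=\sum_lr^l\,\frac{t_{il}-1}2,\qquad h=T_1+T_2+T_3 .$$

The functions $T_i$, $U_i$ and $h$ take integer values at the vertices of $\mathbf P$. Call a vertex *selected* if all six functions $T_i,U_i$ vanish there.

**Lemma 4.** *Every polygon block of a selected vertex is a marked corner. The map $(X_1,X_2,X_3)$ takes the selected vertices onto $S_0^3$.*

**Proof.** Modulo $2a+1$, the coordinate $u$ is 1 at the marked corners, and is 0 or $-1$ at all other corners. In particular $u^*\equiv a$. A sum of $a$ numbers from $\{-1,0,1\}$ is congruent to $a$ only if all of them equal 1. So $U_i=0$ forces all the blocks with index $i$ to be marked.

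If these blocks are $q_{j_0},\dots,q_{j_{a-1}}$, then $X_i=\sum_lj_lr^l$. The conditions $T_i=U_i=0$ say exactly that this number lies in $S_0$. □

We now perturb $\mathbf P$. For $\delta\ge0$, put

$$(L_1,L_2,L_3)=(X_2,\ X_3-X_1,\ -X_2-\delta^2X_3),\qquad (L'_1,L'_2,L'_3)=(X_1,\ X_2,\ X_1).$$

The first triple is chosen so that

$$X_1L_1+X_2L_2+X_3L_3=-\delta^2X_3^2 . \tag{6}$$

For each corner $q$ of $\Pi$, define the following affine function of $x$, with values in $\mathbf R^2$:

$$\Psi_{il}(q,x)=-\delta\big[T_i(x)F(q)+U_i(x)F'(q)\big]+\delta^3r^l\big[L_i(x)G(q)+L'_i(x)G'(q)\big].$$

Let $\mathbf P(\delta)$ be defined by the original bounds on the last $n-6a$ variables, together with

$$\nu_e\cdot\big(x_{il}-q-\Psi_{il}(q,x)\big)\ge0\qquad\text{for all } i,\ l\text{ and all edges } e\text{ of }\Pi. \tag{7}$$

Here $q$ is an end of $e$. By admissibility, both ends give the same inequality.

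We have $\mathbf P(0)=\mathbf P$. Small changes in the facet inequalities of a simple polytope preserve its vertex–facet incidences (see [15, Section 2.5]). So for small $\delta$, $\mathbf P(\delta)$ is a simple polytope with one vertex $v(\delta)$ for each vertex $v$ of $\mathbf P$. The same constraints are tight at $v(\delta)$ and at $v$, and $v(\delta)\to v$ as $\delta\to0$. The two tight constraints in each block show that $x=v(\delta)$ satisfies

$$x_{il}=v_{il}+\Psi_{il}(v_{il},x). \tag{8}$$

Its last $n-6a$ coordinates are those of $v$.

For $\delta>0$, define six more affine functions:

$$Y_{11}=\frac{U_1}{\delta^3},\quad Y_{22}=\frac{U_2}{\delta^3},\quad Y_{13}=\frac{U_3}{\delta^3},\quad Y_{12}=\frac{T_1}{\delta^3},\quad Y_{23}=\frac{T_1+T_2}{\delta^3},\quad Y_{33}=-\frac h{\delta^5}.$$

### The results

In Lemma 5 and the proof of Theorem 2, $\delta$ tends to zero, and implied constants may depend on $n$ and $r$.

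**Lemma 5.** *Let $v$ be a vertex of $\mathbf P$ with $h(v)\le0$.*

(i) *If $v$ is selected, then $Y_{ik}(v(\delta))\to X_i(v)X_k(v)$ for all $i\le k$.*

(ii) *Otherwise $Y_{33}(v(\delta))\ge\delta^{-4}-O(\delta^{-3})$, while the other five values $Y_{ik}(v(\delta))$ are $O(\delta^{-3})$.*

**Proof.** Write $x=v(\delta)$. By (8), $x-v=O(\delta)$. Sum the first coordinates in (8) over $l$. By Lemma 3(i),

$$T_i(x)=T_i(v)-\delta\big[T_i(x)T_i(v)+U_i(x)U_i(v)\big]+\delta^3E_i, \tag{9}$$

where $E_i=O(1)$ is the first coordinate of $\sum_lr^l\,[L_i(x)G(v_{il})+L_i'(x)G'(v_{il})]$. Summing over $i$ gives

$$h(x)=h(v)-\delta\sum_i\big(T_i(v)^2+U_i(v)^2\big)+O(\delta^2).$$

If $v$ is not selected, the sum of squares is a positive integer. Then $h(x)\le-\delta+O(\delta^2)$. Since $T_i(x)$ and $U_i(x)$ are bounded, (ii) follows.

Now let $v$ be selected. Then $T_i(x)$ and $U_i(x)$ are $O(\|x-v\|)$, so (8) gives $\|x-v\|\le O(\delta)\|x-v\|+O(\delta^3)$. Hence $x-v$, $T_i(x)$ and $U_i(x)$ are all $O(\delta^3)$.

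By Lemmas 3(ii) and 4, $E_i=X_i(v)L_i(x)$. The bracket in (9) vanishes, so

$$T_i(x)=\delta^3X_i(v)L_i(x)=\delta^3X_i(v)L_i(v)+O(\delta^6).$$

This gives the limits of $Y_{12}$ and $Y_{23}$. By (6), it also gives $h(x)=-\delta^5X_3(v)^2+O(\delta^6)$, and hence the limit of $Y_{33}$.

Finally, summing the second coordinates in (8) over $l$ gives

$$U_i(x)=\delta^3X_i(v)L'_i(v)+O(\delta^4).$$

This gives the limits of $Y_{11}$, $Y_{22}$ and $Y_{13}$. □

**Theorem 2.** *Let $n\ge6$ and $r\ge2$ be integers, and let $a=\lfloor n/6\rfloor$. There are $\delta_0>0$ and a system $D(\delta)y\ge d(\delta)$ of at most $2nr$ inequalities in $n$ variables, whose entries are polynomials in $\delta$ with rational coefficients, such that its solution set $\mathbf K(\delta)$ has the following properties.*

(i) *For $0\le\delta<\delta_0$, $\mathbf K(\delta)$ is $n$-dimensional, is unbounded, and has extreme points. The system is nondegenerate, and its feasible bases do not depend on $\delta$.*

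(ii) *$\mathbf K(0)^\Delta$ is the intersection of $\mathbf K(0)$ with one halfspace.*

(iii) *For $0<\delta<\delta_0$,*

$$\operatorname{xc}\big(\mathbf K(\delta)^\Delta\big)\ge\frac{r^{\,a-9/2}}{10\,a^3}.$$

**Proof.** We send the hyperplane $h=\frac12$ to infinity. Move the origin to a rational point where $h=0$, so that $h$ becomes linear. Write the system defining $\mathbf P(\delta)$ as $Ax\ge b$, and define

$$\mathbf K(\delta)=\{y:\ Ay\ge(1+2h(y))\,b\}. \tag{10}$$

This system has the required size and form.

Every $y\in\mathbf K(\delta)$ has $y_0:=1+2h(y)>0$. Otherwise $A(y-y_0x)\ge0$ for every $x\in\mathbf P(\delta)$. Since $\mathbf P(\delta)$ is bounded, this gives $y=y_0x$ for all these $x$. Then $y_0=0$ and $y=0$, contradicting the definition of $y_0$.

It follows that the projective map

$$\Theta(x)=\frac x{1-2h(x)},\qquad\text{with inverse}\qquad y\mapsto\frac y{1+2h(y)},$$

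is a bijection from $\mathbf P(\delta)\cap\{h<\frac12\}$ onto $\mathbf K(\delta)$. It preserves segments, tight constraints and the sign of $h$.

Since $h$ is integral at the vertices of $\mathbf P$, for small $\delta$ the extreme points of $\mathbf K(\delta)$ are exactly

$$\Theta(v(\delta)),\qquad v\text{ a vertex of }\mathbf P\text{ with }h(v)\le0 . \tag{11}$$

Each has the same $n$ tight constraints as $v$. Moreover $a\le t^*\le a(2r-1)$, so $\mathbf P$ has vertices with $h\le-1$ and vertices with $h\ge1$. The hyperplane $h=\frac12$ therefore passes through the interior of $\mathbf P(\delta)$, and $\mathbf K(\delta)$ is $n$-dimensional and unbounded. This proves (i).

Along an edge of $\mathbf P$, $h$ changes by at most 1. So no edge has its ends strictly on opposite sides of $h=0$. Consequently $\mathbf P\cap\{h\le0\}$ is the convex hull of the vertices of $\mathbf P$ with $h\le0$. Applying $\Theta$ gives $\mathbf K(0)^\Delta=\mathbf K(0)\cap\{h\le0\}$, which is (ii).

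For (iii), let $\lambda\in\Lambda$. Expand

$$4(X_3-\alpha_1X_1-\alpha_2X_2-\beta)^2+\tfrac1{200},$$

and replace each quadratic monomial $X_iX_k$ by $Y_{ik}$. The result is an affine function $\rho_\lambda$ on $\mathbf R^n$. The coefficient of $Y_{33}$ is 4, and all the other coefficients in the expansion are bounded on $\Lambda$. By Lemma 5, uniformly in $\lambda\in\Lambda$,

$$\rho_\lambda(v(\delta))\to\begin{cases}4s_\lambda\big(X_1(v),X_2(v),X_3(v)\big)^2+\frac1{200},&\text{if }v\text{ is selected},\\[2pt]+\infty,&\text{if }v\text{ is not selected and }h(v)\le0.\end{cases} \tag{12}$$

Let $\sigma_\lambda$ be the affine function obtained from $\rho_\lambda$ by multiplying its constant term by $1+2h$. Then

$$\sigma_\lambda(\Theta(x))=\frac{\rho_\lambda(x)}{1-2h(x)} .$$

By (11) and (12), for small $\delta>0$ every $\sigma_\lambda$ is nonnegative on $\mathbf K(\delta)^\Delta$.

For each $p\in S=S_0^3$, use Lemma 4 to choose a selected vertex $v$ with $(X_1,X_2,X_3)(v)=p$, and put $y_p=\Theta(v(\delta))$. Since $h(v(\delta))\to0$, (12) shows that (3) holds for all small $\delta>0$. Theorem 1 and (5) now give

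$$\operatorname{xc}\big(\mathbf K(\delta)^\Delta\big)\ge\frac1{10}\sqrt{\frac{|S_0|^3}N}\ge\frac N{10\,a^3r^{9/2}} .$$

As $N=r^a$, this proves (iii). □

For rational $\delta$, the system (10) can be scaled to have integer data, as in [4].

Let $\Phi(m,n)$ be the largest value of $\operatorname{xc}(\mathbf K^\Delta)$ over all systems (1) with at most $m$ inequalities in $n$ variables.

**Corollary 2.** *The following bounds hold, and they remain true if only nondegenerate systems are allowed.*

(i) *For fixed $n\ge36$, $\Phi(m,n)$ is $\Omega(m^{\lfloor n/6\rfloor-9/2})$ and $O(m^{\lfloor n/2\rfloor})$. In particular, $\Phi$ has no upper bound of the form $f(n)\,m^{o(n)}$.*

(ii) *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $m\ge4n$,*

$$(m/n)^{n/21}\le\Phi(m,n)\le(em/n)^n .$$

(iii) *$\max_n\Phi(m,n)=2^{\Theta(m)}$.*

**Proof.** The upper bounds follow from item (1) of the Introduction, since $\binom mn$ is at most $(em/n)^n$ and at most $2^m$.

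For the lower bounds, let $m\ge4n$, and apply Theorem 2 with $r=\lfloor m/(2n)\rfloor\ge2$ and rational $\delta$. This gives (i).

Since $r\ge2$, the bound of Theorem 2 is at least $r^{\,a-9/2-\log_2(10a^3)}$. This is at least $r^{n/7}$ once $n$ exceeds an absolute constant. Also $m/n<2(r+1)\le r^3$, and (ii) follows.

Taking $n=\lfloor m/4\rfloor$ in (ii) gives (iii). □

The constant in the exponent is not determined here. For fixed large $n$, the exponent of $m$ lies between $n/6-O(1)$ and $n/2$. Our perturbation changes the matrix $D$, and we do not know whether a change of $d$ alone can have the same effect. Finally, the slacks in Theorem 1 are close to squares of affine functions of $p$, so the method gives no comparable bound for semidefinite formulations of $\mathbf K^\Delta$.
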